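# Global Error Bounds for Perturbation with a Vanishing Barrier: An Application to Stable Concave Dynamic Models with Occasionally Binding Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Perturbation methods use derivatives at a single steady state and are usually considered unable to solve models with occasionally binding constraints. This paper shows that, in stable models, they can. The weight of a logarithmic barrier is expanded together with the shocks, and the terms are added with explicit damping factors. The first theorem covers concave models with analytic primitives, finite Markov shocks and any number of states and constraints. It assumes linearly independent binding constraints and uniformly stable barrier solutions. The approximation of order $N$ converges to the exact constrained policy and its multipliers, uniformly over a compact state space, at a rate $N^{-\alpha}$, where $\alpha>0$ depends on the model. The assumptions are verified for a savings model with a borrowing limit and for a firm with bounded investment. The second theorem treats quadratic models with sign constraints and a diagonal dominance ratio $\rho<1$. With a large initial weight, every $\alpha<(4/\pi)\arctan\sqrt{1-\rho}$ is attained, in any dimension. The third theorem concerns the usual practice of holding the weight fixed during the expansion. On a family of models with $\rho=0$, every choice of that weight and of a linear summation rule has worst case error at least of order $1/\log N$.

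**Keywords:** perturbation methods, occasionally binding constraints, barrier methods, error bounds.

**JEL Classification:** C61, C63, C65

## 1. Introduction

A Taylor expansion at a steady state where a borrowing limit is slack contains no trace of that limit. Accordingly, comparisons of solution methods such as Aruoba et al. (2006) apply perturbation to models with interior solutions. The available global error bounds belong to methods that sample the state space, either on grids (Santos and Vigo-Aguiar, 1998; Santos and Rust, 2004) or with cutting planes (Leclère, 2026).

A popular way around the difficulty is to replace the constraint by a barrier or penalty and to perturb the resulting smooth model (Preston and Roca, 2007; Kim et al., 2010). Its accuracy has been studied numerically (Den Haan and De Wind, 2012; Brzoza-Brzezina et al., 2015), while the theory of perturbation is local (Jin and Judd, 2002). The piecewise linear method of Guerrieri and Iacoviello (2015) keeps the constraint but omits precautionary behavior.

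The starting point of this paper is Pierri (n.d.), who places a logarithmic barrier inside the Bellman equation in order to derive error bounds. He observes that the barrier makes first order perturbation possible, and warns that higher orders lack a justification and may mislead. This leaves a basic question. Can the perturbation coefficients of a barrier model deliver the solution of the *constrained* model, at the actual size of the shocks, to any desired accuracy?

The answer depends on the treatment of the barrier weight $\mu$. A barrier rounds each kink over a width of order $\sqrt\mu$ and leaves complex singularities at about that distance. If $\mu$ is small and fixed, the expansion has to be continued along a long, narrow channel. This paper instead sets
$$\mu=\bar\mu(1-\sigma)^2,$$
where $\sigma$ is the usual perturbation parameter. At $\sigma=0$ the model is deterministic and has a substantial barrier. At $\sigma=1$ it is exactly the constrained stochastic model. The channel becomes a wedge, and this makes an exponential difference in the order required.

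Theorem 3.1 proves global convergence of policies and multipliers at a polynomial rate. It requires analytic concave primitives, linearly independent binding constraints and a uniform stability condition on the barrier solutions. It requires neither small shocks nor strict complementarity, which fails where a constraint starts to bind. Theorem 3.2 gives an explicit exponent for diagonally dominant quadratic models with sign constraints. Theorem 3.3 exhibits a family of models on which a fixed logarithmic barrier, with any linear summation rule, needs order $\exp(c/\varepsilon)$ to reach accuracy $\varepsilon$. On the same family the new scheme needs order $O(\varepsilon^{-1/\alpha})$, for any $\alpha<1$. I know of no earlier proof that perturbation at one steady state converges to the global solution of a stochastic model with occasionally binding constraints.

Several ingredients have precedents. Power series along barrier paths appear in Monteiro et al. (1990). Stoer and Wechs (1999) prove analyticity in $\sqrt\mu$ for finite linear complementarity problems. Embedding a problem in a holomorphic family that starts from an easy case is the idea behind Trias (2012), and summation by a change of variable is classical (Hardy, 1949). Araujo and Scheinkman (1977) apply the implicit function theorem to bounded paths under a dominant diagonal. The step needed here is a wedge of fixed opening that works simultaneously for the infinitely many constraints of the event tree, however degenerate they are.

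Section 2 sets out the model and the tools. Section 3 describes the algorithm and states the theorems. Section 4 discusses their scope. The longer proofs are in the Appendix.

## 2. Preliminaries

### 2.1 The Model

The endogenous state is $k\in\mathbb R^n$. The shock follows a Markov chain on a finite set $Z\subset\mathbb R^l$, and $\beta\in(0,1)$. A *node* is a history $(z_0,\dots,z_t)$ of positive probability. A *plan* assigns a vector $k_{t+1}$ to each node of date $t$. The problem is

$$\max\; E\sum_{t\ge0}\beta^t u(k_t,k_{t+1},z_t)\quad\text{subject to}\quad c(k_t,k_{t+1},z_t)\ge0, \tag{1}$$

where $c=(c^1,\dots,c^m)$ and the maximum is over bounded plans. Subscripts 1 and 2 denote derivatives in $k$ and $k'$. Vectors carry the maximum norm $|\cdot|$, and $\|\cdot\|$ is its supremum over nodes.

**Assumption 1:** The functions $u$ and $c^i$ are real analytic on an open convex set $O$, in which plans must remain. They are concave in $(k,k')$, and $u_{22}$ is negative definite.

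### 2.2 The Barrier Family

Fix $\bar z$ in the convex hull of $Z$ and an initial weight $\bar\mu=\bar w^2$, with $\bar w>0$. For $\sigma\in[0,1]$ put
$$z^\sigma=\bar z+\sigma(z-\bar z),\qquad w=\bar w(1-\sigma),\qquad \mu=w^2 .$$
For $\sigma<1$, *model $\sigma$* has shocks $z_t^\sigma$ and return $u+\mu\sum_i\log c^i$. Model 1 is problem (1).

Let $L=u+\lambda\cdot c$, and let
$$S(v,w)=\tfrac12\left(v+\sqrt{v^2+4w^2}\right),$$
applied to each component of $v$ (Chen and Harker, 1993). Then $S(v,w)S(-v,w)=w^2$ and $S(v,w)-S(-v,w)=v$. The first order conditions of model $\sigma$ are

$$L_2(t)+\beta E_tL_1(t+1)=0,\qquad c(t)=S(v_t,w),\qquad \lambda_t=S(-v_t,w), \tag{2}$$

where $(t)$ indicates evaluation at $(k_t,k_{t+1},z_t^\sigma,\lambda_t)$. For $w=0$ these are the Kuhn–Tucker conditions of (1).

**Lemma 2.1:** Under Assumption 1, a real bounded solution of (2) that stays in a compact subset of $O$ gives the unique optimal plan of model $\sigma$.

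*Proof:* Let $\tilde k$ be another admissible plan, with slacks $\tilde c$. We have $\mu\log(\tilde c^i/c^i)\le\lambda^i(\tilde c^i-c^i)$ if $\mu>0$, and $0\le\lambda^i(\tilde c^i-c^i)$ if $\mu=0$. By concavity, the gain in return at date $t$ is at most
$$L_1(t)\cdot(\tilde k_t-k_t)+L_2(t)\cdot(\tilde k_{t+1}-k_{t+1}).$$
The inequality is strict at a first node where the plans differ. The expected discounted sum of these bounded terms is zero by (2). ■

The next assumption is a global form of saddle path stability.

**Assumption 2:** There are a compact convex set $K\subset\mathbb R^n$ with nonempty interior, a compact set $X\subset O$, and constants $B$ and $\rho<1$ with the following property. For each $\sigma\in[0,1)$, model $\sigma$ has a policy $g_\sigma:K\times Z\to K$ and a marginal value $p_\sigma:K\times Z\to\mathbb R^n$ such that:

i) Each point $(k,g_\sigma(k,z),z^\sigma)$ lies in $X$. At this point $c>0$ and, with $\lambda^i=\mu/c^i$,
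$$p_\sigma(k,z)=L_1,\qquad L_2+\beta E[p_\sigma(g_\sigma(k,z),z')\mid z]=0. \tag{3}$$

ii) $|p_\sigma|\le B$, and $p_\sigma$ is $B$-Lipschitz in $k$.

iii) Two paths generated by $g_\sigma$ along the same history satisfy $|k_t-\tilde k_t|\le B\rho^t|k_0-\tilde k_0|$.

**Assumption 3:** At each point of $X$ with $c\ge0$, the gradients in $k'$ of the binding constraints are linearly independent.

Smooth concave primitives alone do not give a twice differentiable policy (Araujo, 1991), so some further restriction is to be expected. Assumption 2 can be checked from primitives in the following cases.

**Proposition 2.2:** Assumptions 1–3 hold, for any transition matrix, in these models.

a) *Savings with a borrowing limit.* Here $u=U(Rk+z-k')$, $U'(x)=x^{-\gamma}$ with $\gamma\ge1$, $1\le R<1/\beta$ and $Z\subset(0,\infty)$. The constraint is $k'\ge0$, and $\bar\mu$ is sufficiently small.

b) *Bounded investment.* Here $u=\Pi(k,z)-\phi(i)$, where $i=k'-(1-\delta)k$ and $0<\delta<1$. The constraints are $i_-\le i\le i_+$, with $i_-<i_+$; irreversibility is $i_-=0$. The profit $\Pi$ is analytic and concave in $k$ near $[i_-/\delta,i_+/\delta]\times\operatorname{conv}Z$. The cost $\phi$ is analytic with $\phi''>0$ near $[i_-,i_+]$. Any $\bar\mu$ is allowed.

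c) *Many states.* The constraints confine $k'$ to a box $K$ with nonempty interior. The return satisfies Assumption 1 near $K\times K\times\operatorname{conv}Z$, and its Hessian in $(k,k')$ is strictly diagonally dominant there. Any $\bar\mu$ is allowed.

*Proof:* see the Appendix.

### 2.3 Approximation Tools

For $0<\alpha<1$, let $\omega_{N,j}$ be the sum of the coefficients of $\tau^0,\dots,\tau^N$ in
$$\big(1-(1-\tau)^\alpha\big)^j.$$
These *damping factors* lie in $[0,1]$ and vanish for $j>N$. The next lemma is a case of the transfer principle of Flajolet and Odlyzko (1990).

**Lemma 2.3:** Let $y(\sigma)=\sum_j y_j\sigma^j$ near $0$, and let $\pi/2<\psi\le\pi$. Suppose that $f(\tau)=y(1-(1-\tau)^\alpha)$ extends holomorphically to
$$\Delta_\psi=\{\tau:\ |\tau|<2,\ \tau\ne1,\ |\arg(1-\tau)|<\psi\},$$
with $|f(\tau)-y^*|\le A|1-\tau|^\alpha$. Then, for $N\ge1$,
$$\Big|\sum_{j\le N}\omega_{N,j}y_j-y^*\Big|\le C(\alpha,\psi)\,A\,N^{-\alpha}.$$

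*Proof:* The sum is $f_0+\dots+f_N$, where $f_j$ are the Taylor coefficients of $f$. Apply Cauchy's formula to $f-y^*$ on a contour made of an arc of $|\tau|=3/2$ and two segments from $1$ with $|\arg(1-\tau)|=\psi'\in(\pi/2,\psi)$. On the segments $|\tau|\ge1+|\cos\psi'|\,|1-\tau|$. This gives $|f_j|\le CAj^{-1-\alpha}$ for $j\ge1$. By Abel's theorem $\sum_j f_j=y^*$, and summing the tail proves the bound. ■

Two groups of published results will also be used.

**Theorem 2.4** (Earle and Hamilton, 1970): Let a holomorphic map send a bounded domain of a complex Banach space into a subset at positive distance from the complement of that domain. Then it has a unique fixed point, to which its iterates converge.

**Theorem 2.5:** There are absolute constants $C_0,c_0>0$ such that, for every $d\ge2$:

a) A trigonometric polynomial $T$ of degree at most $d$ satisfies $\max_{[0,\pi]}|T'|\le C_0d^2\max_{[0,\pi]}|T|$ (Videnskii's inequality; see Borwein and Erdélyi, 1995, Section 5.1).

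b) A polynomial $Q$ of degree at most $d$ satisfies $\sup_{\mathbb R}|Q'(x)|e^{-|x|}\le C_0\log d\,\sup_{\mathbb R}|Q(x)|e^{-|x|}$ (Nevai and Totik, 1986).

c) A polynomial of degree at most $d$ differs from $x_+=\max(x,0)$ by at least $c_0/d$ somewhere on $[-1/4,1/4]$ (Bernstein, 1914).

## 3. Global Results for Perturbation with Inequality Constraints

### 3.1 The Structure of the Algorithm

In model 0 the shocks have no effect on returns. Averaging an optimal plan over histories gives another optimal plan, so by uniqueness $g_0$ does not depend on $z$. Let $\bar k$ be its fixed point.

Given $(k,z)$, start model $\sigma$ from
$$k_0=\bar k+\sigma(k-\bar k),\qquad z_0=z.$$
Let $y(\sigma)$ be the array of its decisions and multipliers $(k_{t+1},\lambda_t)$ at all nodes.

**Algorithm 1**

I) Choose $\bar\mu$, $\alpha$ and an order $N$. Compute the deterministic barrier steady state $\bar k$.

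II) Compute the perturbation terms $y_j=y^{(j)}(0)/j!$ for $j\le N$, with the weight written as $\bar\mu(1-\sigma)^2$ in the Euler equation.

III) Report $\hat y_N=\sum_{j=0}^N\omega_{N,j}\,y_j$.

Step II is an ordinary perturbation calculation. The date 0 decision in $y_j$ is the term of degree $j$ in the expansion of $g_\sigma(k,z)$ in $(k-\bar k,\sigma)$, evaluated at $\sigma=1$. One calculation therefore serves all states.

### 3.2 Main Results

**Theorem 3.1:** Let Assumptions 1–3 hold.

a) The terms $y_j$ exist for every $j$. Given the stable first order solution, each higher term of the policy solves a finite nonsingular linear system built from the lower terms, the shock process and derivatives of $u$ and $c$ at $(\bar k,\bar k,\bar z)$.

b) There is $\alpha_0\in(0,1)$ such that, for each $\alpha\in(0,\alpha_0]$, some constant $C$ satisfies
$$\|\hat y_N-y^*\|\le C\,N^{-\alpha}\qquad\text{for all }N\ge1\text{ and }(k,z)\in K\times Z.$$
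Here $y^*$ consists of the optimal plan of the constrained problem (1) from $(k,z)$ and a bounded process of Kuhn–Tucker multipliers for it.

*Proof:* see the Appendix.

At date 0 the theorem gives polynomials in $k$ that converge uniformly to the constrained policy function, kinks included. The same bound holds at every later date and along every history. There is no remaining barrier bias, although $\bar\mu$ is never reduced.

The exponent $\alpha_0$ comes from a compactness argument. For quadratic models it can be made explicit. Let $u$ be a quadratic polynomial in $(k,k',z)$ satisfying Assumption 1, and let the constraints be $k'\ge0$. Choose units so that $u_{22}+\beta u_{11}$ has diagonal entries $-1$. Let $\rho$ be the largest absolute row sum of the $n\times3n$ matrix
$$\big[\,u_{21}\quad I+u_{22}+\beta u_{11}\quad \beta u_{12}\,\big].$$
Put $q(z)=u_2(0,0,z)+\beta E[u_1(0,0,z')\mid z]$, and let $\bar q$ be the same expression with all shocks equal to $\bar z$. For an initial state $k\ge0$, define
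$$D=\max_z|q(z)-\bar q|+\rho\,(|\bar q|+|k|).$$

**Theorem 3.2:** In this quadratic model, suppose that $\rho<1$ and
$$0<\alpha<\alpha^*(\rho)=\frac4\pi\arctan\sqrt{1-\rho}.$$
There is $C$, depending only on $\rho$ and $\alpha$, such that $\bar w\ge CD$ implies
$$\|\hat y_N-y^*\|\le C\,\bar w\,N^{-\alpha}\qquad\text{for all }N\ge1.$$

*Proof:* see the Appendix.

The constant does not depend on the number of states, constraints or shock values. As $\rho\to0$, the exponent $\alpha^*$ tends to 1. By Theorem 2.5(c), this is the limit for any polynomial approximation of a kink.

The last theorem concerns a weight that is held fixed during the expansion. Consider the models
$$u=-\tfrac12(k'-a-z)^2,\qquad k'\ge0,\qquad Z=\{-1,0,1\},\qquad \bar z=0, \tag{4}$$
indexed by $a\in\mathbb R$. The exact policy is $(a+z)_+$. With a fixed weight $\mu=w^2$, the barrier policy is $S(a+\sigma z,w)$. Its term of order $j$ is $z^jS^{(j)}(a,w)/j!$, with derivatives taken in $a$.

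**Theorem 3.3:** There is an absolute constant $c_*>0$ such that, for every $N\ge2$, every $w>0$ and all real numbers $\omega_0,\dots,\omega_N$,
$$\sup_{a\in\mathbb R,\ z\in Z}\ \Big|\sum_{j=0}^N\omega_j\frac{z^jS^{(j)}(a,w)}{j!}-(a+z)_+\Big|\ \ge\ \frac{c_*}{\log N}.$$

*Proof:* see the Appendix.

The weight and the factors may be tuned to $N$, but are common to the family. Ordinary Taylor polynomials are the case $\omega_j=1$. Models (4) have $\rho=0$ and $D=1$. Hence, for each $\alpha<1$, Algorithm 1 with a single $\bar\mu$ has error $O(N^{-\alpha})$ uniformly over the same family.

**Remark 1:** The exponent $\alpha^*$ is exact in the limiting case $\beta=0$. Take $u=-\frac12(k'-\rho k-z)^2$ with $0<\rho<1$, $\bar z=0$, $k=0$ and $z=-1$. Then $\bar k=\bar w/\sqrt{1-\rho}$, and the first decision is $S(bw-1,w)$ with $b=\rho/\sqrt{1-\rho}+1/\bar w$. It has a branch point at $w=1/(b-2i)$, whose argument is less than $\pi\alpha^*/2$. If $\alpha>\alpha^*$ and $\bar w$ is large, this point equals $\bar w(1-\tau)^\alpha$ for some $|\tau|<1$. The approximations then diverge.

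**Remark 2:** These results locate the difficulty behind the warning in Pierri's Remark 2. In stable analytic models, derivatives of every order exist. With a fixed weight, however, linear combinations of them can approach the constrained solution extremely slowly.

## 4. Conclusions

In stable concave analytic models with independent binding constraints, derivatives at one barrier steady state determine the global constrained solution and its multipliers, at a polynomial rate. Two changes to standard practice achieve this. The barrier weight enters the expansion, and the terms are damped. Theorem 3.3 shows that damping alone cannot do the same.

The results have limits. Assumption 2 has been verified for the classes in Proposition 2.2, and it remains a hypothesis elsewhere, for instance in the general equilibrium growth model with irreversible investment. The exponent can be small when the state is persistent, and no numerical efficiency is claimed. The approximations may violate the constraints by $O(N^{-\alpha})$. Finally, Theorem 3.3 covers the logarithmic barrier with linear summation, and says nothing about Padé approximation or other penalty functions.

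## References

Araujo, A. "The Once but not Twice Differentiability of the Policy Function", *Econometrica*, 1991, 59, 1383–1393.

Araujo, A. and Scheinkman, J. A. "Smoothness, Comparative Dynamics, and the Turnpike Property", *Econometrica*, 1977, 45, 601–620.

Aruoba, S. B., Fernández-Villaverde, J. and Rubio-Ramírez, J. F. "Comparing Solution Methods for Dynamic Equilibrium Economies", *Journal of Economic Dynamics and Control*, 2006, 30, 2477–2508.

Bernstein, S. "Sur la meilleure approximation de |x| par des polynomes de degrés donnés", *Acta Mathematica*, 1914, 37, 1–57.

Borwein, P. and Erdélyi, T. *Polynomials and Polynomial Inequalities*, Springer, 1995.

Brzoza-Brzezina, M., Kolasa, M. and Makarski, K. "A Penalty Function Approach to Occasionally Binding Credit Constraints", *Economic Modelling*, 2015, 51, 315–327.

Carroll, C. D. and Kimball, M. S. "On the Concavity of the Consumption Function", *Econometrica*, 1996, 64, 981–992.

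Chen, B. and Harker, P. T. "A Non-Interior-Point Continuation Method for Linear Complementarity Problems", *SIAM Journal on Matrix Analysis and Applications*, 1993, 14, 1168–1190.

Den Haan, W. J. and De Wind, J. "Nonlinear and Stable Perturbation-Based Approximations", *Journal of Economic Dynamics and Control*, 2012, 36, 1477–1497.

Earle, C. J. and Hamilton, R. S. "A Fixed Point Theorem for Holomorphic Mappings", *Proceedings of Symposia in Pure Mathematics*, 1970, 16, 61–65.

Flajolet, P. and Odlyzko, A. "Singularity Analysis of Generating Functions", *SIAM Journal on Discrete Mathematics*, 1990, 3, 216–240.

Guerrieri, L. and Iacoviello, M. "OccBin: A Toolkit for Solving Dynamic Models with Occasionally Binding Constraints Easily", *Journal of Monetary Economics*, 2015, 70, 22–38.

Hardy, G. H. *Divergent Series*, Oxford University Press, 1949.

Jin, H. and Judd, K. L. "Perturbation Methods for General Dynamic Stochastic Models", Manuscript, 2002.

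Kim, S. H., Kollmann, R. and Kim, J. "Solving the Incomplete Market Model with Aggregate Uncertainty Using a Perturbation Method", *Journal of Economic Dynamics and Control*, 2010, 34, 50–58.

Leclère, V. "SDDP Has Polynomial Iteration Complexity in the Horizon", arXiv:2610.12713, 2026.

Monteiro, R. D. C., Adler, I. and Resende, M. G. C. "A Polynomial-Time Primal-Dual Affine Scaling Algorithm for Linear and Convex Quadratic Programming and Its Power Series Extension", *Mathematics of Operations Research*, 1990, 15, 191–214.

Nevai, P. and Totik, V. "Weighted Polynomial Inequalities", *Constructive Approximation*, 1986, 2, 113–127.

Pierri, D. "Theoretical Error Bounds for the Value and Policy Function Iteration Algorithms: An Application for Recursive Dynamic Models with Inequality Constraints", Manuscript, n.d.

Preston, B. and Roca, M. "Incomplete Markets, Heterogeneity and Macroeconomic Dynamics", NBER Working Paper 13260, 2007.

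Santos, M. S. and Rust, J. "Convergence Properties of Policy Iteration", *SIAM Journal on Control and Optimization*, 2004, 42, 2094–2115.

Santos, M. S. and Vigo-Aguiar, J. "Analysis of a Numerical Dynamic Programming Algorithm Applied to Economic Models", *Econometrica*, 1998, 66, 409–426.

Stoer, J. and Wechs, M. "On the Analyticity Properties of Infeasible-Interior-Point Paths for Monotone Linear Complementarity Problems", *Numerische Mathematik*, 1999, 81, 631–645.

Trias, A. "The Holomorphic Embedding Load Flow Method", IEEE Power and Energy Society General Meeting, 2012.

## Appendix

### Proof of Theorem 3.1

Unless stated otherwise, constants are independent of $\sigma\in[0,1)$, the initial state and the node. Write $x=(k_{t+1},v_t)$ for the array of unknowns, an element of $\ell^\infty$. After substituting $\lambda_t=S(-v_t,w)$, write (2) as $F(x,\sigma)=0$.

**Part 1: The derivative $D_xF$ has a uniformly bounded inverse**

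*Bounded multipliers.* By (3), $c_2^\top\lambda$ is bounded. Suppose $|\lambda|\to\infty$ along a sequence of states and values of $\sigma$. Along a subsequence, the points of $X$ converge and $\lambda/|\lambda|\to\nu\ne0$. At the limit $c_2^\top\nu=0$. Also $\nu^ic^i=0$, because $\lambda^ic^i\le\bar\mu$. This contradicts Assumption 3. Thus $\lambda$ and $v=c-\lambda$ are uniformly bounded.

*The linearized system.* Fix a barrier solution. Let $\Theta_t$ be the diagonal matrix with entries $c^i/(c^i+\lambda^i)\in(0,1)$. The linearized equations, with right hand sides $(f_t,e_t)$, are
$$L_{21}dk_t+L_{22}dk_{t+1}+c_2^\top d\lambda_t+\beta E_t\,dp_{t+1}=f_t, \tag{A.1}$$
$$c_1dk_t+c_2dk_{t+1}-\Theta_t\,dv_t=e_t, \tag{A.2}$$
where
$$d\lambda_t=-(I-\Theta_t)dv_t,\qquad dp_t=L_{11}dk_t+L_{12}dk_{t+1}+c_1^\top d\lambda_t .$$

Take two bounded solutions with $f=e=0$, and mark the second with tildes. Put $\xi_t=(dk_t,dk_{t+1})$. Summing $\beta^tE[dp_t\cdot d\tilde k_t-\beta\, dp_{t+1}\cdot d\tilde k_{t+1}]$ over $t$ gives
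$$-dp_0\cdot d\tilde k_0=E\sum_t\beta^t\left[-\xi_t^\top D^2L(t)\,\tilde\xi_t+dv_t^\top\Theta_t(I-\Theta_t)\,d\tilde v_t\right], \tag{A.3}$$
where $D^2L$ is the Hessian in $(k,k')$. The right side is symmetric and positive semidefinite.

If $dk_0=0$, apply (A.3) to the solution and itself. Every term vanishes, so $dv=0$. Since $L_{22}$ is negative definite, induction on $t$ gives $dk=0$. A bounded homogeneous solution is therefore determined by $dk_0$.

*Existence of homogeneous solutions.* Let $e$ be a direction with $k_0+he\in K$ for small $h>0$, and form the difference quotients of the barrier solutions from $k_0+he$ and $k_0$. For fixed $\sigma$ the slacks $c^i=\mu/\lambda^i$ are bounded away from zero, so Assumption 2 makes the quotients bounded. There are countably many nodes, so a subsequence converges at every node. Its limit is a bounded homogeneous solution with
$$dk_0=e,\qquad |dk_t|\le B\rho^t|e|,\qquad |dp_0|\le B|e|.$$
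Since $K$ is convex and contains a ball, each unit vector is a difference of two such directions of uniformly bounded length.

Apply this on the subtree starting at each node. By uniqueness, there are matrices $G_t$ and $P_t$ such that bounded homogeneous solutions satisfy $dk_{t+1}=G_tdk_t$ and $dp_t=-P_tdk_t$. Moreover,
$$|G_{t+j-1}\cdots G_t|\le C\rho^j,\qquad |P_t|\le C. \tag{A.4}$$
By (A.3), $P_t$ is symmetric and positive semidefinite.

*The one period matrix.* The matrices $H_t=-L_{22}+\beta E_tP_{t+1}$ are symmetric, bounded and uniformly positive definite. Define
$$M_t=\begin{pmatrix}-H_t&-c_2^\top(I-\Theta_t)\\ c_2&-\Theta_t\end{pmatrix}.$$
Let $M$ belong to the closure of this bounded family, and suppose $M(a,b)=0$. Multiplying the first row by $a$ and using the second gives
$$a^\top Ha+b^\top\Theta(I-\Theta)b=0.$$
Hence $a=0$, $\Theta b=0$ and $c_2^\top b=0$. Because multipliers are bounded, a zero diagonal entry of $\Theta$ belongs to a binding constraint at the corresponding limit point of $X$. Assumption 3 gives $b=0$. By compactness, $|M_t^{-1}|\le C$.

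The homogeneous equations show that $dv_t=V_tdk_t$, where
$$\begin{pmatrix}G_t\\V_t\end{pmatrix}=-M_t^{-1}\begin{pmatrix}L_{21}\\c_1\end{pmatrix}.$$
So $V_t$ and $\Lambda_t=-(I-\Theta_t)V_t$ are bounded. In the variables $(dk_{t+1},d\lambda_t)$ the matrix $M_t$ becomes symmetric. Consequently,
$$(a,b)=M_t^{-1}(f,e)\quad\Longrightarrow\quad L_{12}a-c_1^\top(I-\Theta_t)b=-G_t^\top f-\Lambda_t^\top e. \tag{A.5}$$

*The inhomogeneous system.* Given bounded $(f,e)$, solve forward the equation
$$\zeta_t=\beta G_t^\top E_t\zeta_{t+1}-G_t^\top f_t-\Lambda_t^\top e_t.$$
By (A.4), the resulting series converges and $\|\zeta\|\le C\|(f,e)\|$. Set $dk_0=0$ and
$$(a_t,b_t)=M_t^{-1}(f_t-\beta E_t\zeta_{t+1},\,e_t),\qquad dk_{t+1}=G_tdk_t+a_t,\qquad dv_t=V_tdk_t+b_t.$$
By (A.5), $dp_t=-P_tdk_t+\zeta_t$, so (A.1) and (A.2) hold. By (A.4), the solution has norm at most $C\|(f,e)\|$. Together with uniqueness, this proves $\|(D_xF)^{-1}\|\le C_1$. ■

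**Part 2: Continuation to a wedge**

Fix $\sigma_0\in[0,1)$, with solution $x_0$. Put $d=1-\sigma_0$ and $w_0=\bar wd$.

The functions $u$ and $c$ have bounded holomorphic extensions to a complex neighborhood of $X$. For real $v_0$, suppose that $|v-v_0|\le w_0/4$ and $|w-w_0|\le w_0/4$. Each factor of
$$v^2+4w^2=(v+2iw)(v-2iw)$$
then differs from its value at $(v_0,w_0)$ by at most $3/8$ of the modulus of that value. On this set $S$ is holomorphic, its first derivatives are bounded, and its second derivatives are $O(1/w_0)$.

It follows that there are $r_0\in(0,1/4]$ and $C_2$ such that $F$ is holomorphic for $\|x-x_0\|\le r_0d$ and $|\sigma-\sigma_0|\le r_0d$, with
$$\|DF\|\le C_2,\qquad \|D^2F\|\le C_2/d.$$
We may take $C_1C_2\ge1$. Let $A=D_xF(x_0,\sigma_0)$ and
$$r_1=\min\{r_0,1/(4C_1C_2)\},\qquad r=r_1/(2C_1C_2).$$
For $|\sigma-\sigma_0|<rd$, the map $x\mapsto x-A^{-1}F(x,\sigma)$ sends the ball $\|x-x_0\|\le r_1d$ into itself and contracts it by a factor $1/2$. Its fixed point $x(\sigma)$ is holomorphic, and
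$$\|x(\sigma)-x_0\|\le2C_1C_2|\sigma-\sigma_0|. \tag{A.6}$$

For real $\sigma\in[0,1)$ the fixed point is real, so by Lemma 2.1 it is the barrier solution. Two overlapping discs share an interval of $[0,1)$, and hence the local extensions agree. Thus $x$, and with it $y$, is holomorphic on
$$\Omega=\bigcup_{0\le\sigma_0<1}\{\sigma:\ |\sigma-\sigma_0|<r(1-\sigma_0)\}.$$

By (A.6), $x$ has a bounded derivative on $[0,1)$. It therefore has a limit in $\ell^\infty$ as $\sigma\uparrow1$. The limit stays in $X$ and solves (2) with $w=0$. By Lemma 2.1 it gives the solution $y^*$ of (1). Using (A.6) once more,
$$\|y(\sigma)-y^*\|\le C|1-\sigma|\qquad\text{on }\Omega. \tag{A.7}$$
■

**Part 3: Bound of the summation error**

Let $\alpha\le\alpha_0=r/5$ and $\tau\in\Delta_\pi$. Define $\sigma$ and $\sigma_0$ by
$$1-\sigma=(1-\tau)^\alpha,\qquad 1-\sigma_0=\min\{1,|1-\tau|^\alpha\}.$$
Then
$$\left|\frac{1-\sigma}{1-\sigma_0}-1\right|\le e^{\alpha|\log3+i\pi|}-1<r,$$
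so $\sigma\in\Omega$. By (A.7), Lemma 2.3 applies to each coordinate of $y$ with the same constants. This proves (b). ■

**Part 4: The coefficients**

Repeat Part 2 at $\sigma_0=0$ with $k_0$ as an additional parameter. This shows that $g_\sigma(k,z)$ extends analytically near $(k,\sigma)=(\bar k,0)$. With $h=k-\bar k$, write its linear term as $Gh+\sigma b(z)$. Here $G$ and $P$ are the steady state values of $G_t$ and $P_t$.

Let $U=u+\bar\mu\sum_i\log c^i$, with derivatives evaluated at the steady state. The matrix $\hat H=\beta P-U_{22}$ is positive definite. Differentiating (3) gives $-P=U_{11}+U_{12}G$ and $U_{12}=G^\top\hat H$.

For $j\ge2$, write the homogeneous term of degree $j$ in the policy as $\hat H^{-1}Y(h,\sigma,z)$. Collecting terms of degree $j$ in the Euler equation gives
$$Y(h,\sigma,z)-\beta G^\top E\big[Y(Gh+\sigma b(z),\sigma,z')\mid z\big]=\text{terms already known}.$$
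This is a square linear system for the coefficients of $Y$. If its right side is zero, iterate it. The arguments remain bounded and $G^t\to0$, so $Y=0$. The system is therefore nonsingular. ■■

### Proof of Theorem 3.2

Now let $x=(k_{t+1})$ denote the plan alone. Equations (2) become
$$k_{t+1}=S(v_t,w),\qquad \lambda_t=k_{t+1}-v_t,$$
$$v_t=u_{21}k_t+(I+u_{22}+\beta u_{11})k_{t+1}+\beta u_{12}E_tk_{t+2}+q(z_t)+\frac w{\bar w}\big(\bar q-q(z_t)\big),$$
with $k_0=k+(w/\bar w)(\bar k-k)$. Write this as $x=T_w(x)$.

For real $w\ge0$, $S$ is 1-Lipschitz in $v$, so $T_w$ is a contraction. By Lemma 2.1, its fixed point for $0\le w\le\bar w$ is the optimal plan. The steady state $\bar k$ exists by the same contraction argument. Its largest component $\xi$ satisfies $\xi-\bar w^2/\xi\le\rho\xi+|\bar q|$, whence
$$|\bar k|\le\frac{\bar w}{\sqrt{1-\rho}}+\frac{|\bar q|}{1-\rho}. \tag{A.8}$$

**Part 1: An invariant complex domain**

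Choose $\theta$ with $\pi\alpha/2<\theta<2\arctan\sqrt{1-\rho}$. Then $\rho\tan\theta<2\sqrt{1-\rho}$. Hence there are $\eta>\sin\theta/\sqrt{1-\rho}$ and $\delta>0$ such that
$$\rho\eta+\delta<2\cos\theta,\qquad \eta^2-(\rho\eta+\delta)\eta>\sin^2\theta. \tag{A.9}$$
Require $\bar w\ge D/((1-\rho)\delta)$. For $0<|w|<3\bar w$ with $|\arg w|<\theta$, define
$$\mathcal U_w=\{x\in\ell^\infty:\ \|\operatorname{Im}x\|<\eta|w|,\ \|x\|<R\},$$
where $R$ is chosen below.

If $x\in\mathcal U_w$, then (A.8) and the definition of $D$ give
$$|\operatorname{Im}v_t|\le(\rho\eta+\delta)|w|<2\operatorname{Re}w.$$
For each component $v$, both factors of $v^2+4w^2=(2w+iv)(2w-iv)$ have positive real part. The product of their principal square roots defines $S$, and so $T_w$, holomorphically.

Let $s=S(v,w)$ and $\lambda=s-v$, so that $s\lambda=w^2$. Then
$$\operatorname{Im}s\,\operatorname{Im}\lambda=\tfrac12\operatorname{Re}(s\bar\lambda-s\lambda)\le\tfrac12\big(|w|^2-\operatorname{Re}w^2\big)=(\operatorname{Im}w)^2.$$
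Thus $Y=|\operatorname{Im}s|/|w|$ satisfies $Y^2-(\rho\eta+\delta)Y\le\sin^2\theta$. By (A.9), $Y\le\eta'$ for a fixed $\eta'<\eta$.

Also $|s|\le|v|+|w|$. Since $\rho<1$, a large $R$, independent of $w$, gives $\|T_w(x)\|\le R-1$.

Theorem 2.4 now applies. The iterates $T_w^j(0)$ converge to a fixed point $x(w)$. They are uniformly bounded and holomorphic in $w$, so Vitali's theorem makes every coordinate of $x(w)$ holomorphic. For real $w$ the limit is the real fixed point found above. ■

**Part 2: Distance to the constrained solution**

The root $\varrho=\sqrt{v^2+4w^2}$ has positive real part, and $|\operatorname{Im}v|\le2|w|$. Therefore
$$\big|\varrho^2-(\operatorname{Re}v)^2\big|\le C|w|\big(|\operatorname{Re}v|+|w|\big),\qquad \big|\varrho+|\operatorname{Re}v|\big|\ge|\operatorname{Re}v|.$$
If $|\operatorname{Re}v|\ge|w|$, division gives $\big|\varrho-|\operatorname{Re}v|\big|\le C|w|$. Otherwise both terms are $O(|w|)$. In either case
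$$|S(v,w)-(\operatorname{Re}v)_+|\le C|w|.$$

Compare $x(w)$ with the constrained plan $x^*=T_0(x^*)$. Using (A.8) and the bound on $D/\bar w$,
$$\|x(w)-x^*\|\le\rho\|x(w)-x^*\|+C|w|.$$
So decisions and multipliers are within $C|w|$ of $y^*$, with $C$ depending only on $\rho$ and $\alpha$. Put $w=\bar w(1-\tau)^\alpha$ and apply Lemma 2.3 with $\psi=\min\{\pi,\theta/\alpha\}$. ■■

### Proof of Theorem 3.3

Let $\varepsilon$ be the supremum in the statement. We may assume $\varepsilon\le1/4$. Take $z=0$. Letting $a\to\infty$ forces $\omega_0=1$, and then $a=0$ gives $w\le\varepsilon$. Put $b=2w$ and
$$P(a)=\sum_{j=0}^N\omega_jS^{(j)}(a,w)/j!.$$
The case $z=1$ gives $|P(a)-(a+1)_+|\le\varepsilon$ on $\mathbb R$.

**Part 1: Bound of the curvature**

Substitute $a=b\cot\theta$, with $0<\theta<\pi$. Then
$$S=\frac{b(1+\cos\theta)}{2\sin\theta},\qquad S'=\frac{1+\cos\theta}2,\qquad \frac d{da}=-\frac{\sin^2\theta}{b}\frac d{d\theta}.$$
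Hence $T(\theta)=P(b\cot\theta)\sin\theta$ is a trigonometric polynomial of degree at most $2N$. Since $|P(a)|\le|a|+2$, we have $|T|\le3$ on $[0,\pi]$. Two applications of Theorem 2.5(a) give $|T''|\le CN^4$ there. Direct differentiation gives $P''=b^{-2}\sin^3\theta\,(T+T'')$. Therefore
$$\int_{\mathbb R}|P''(a)|\,da\le CN^4/b. \tag{A.10}$$
■

**Part 2: Bound of the summation factors**

The Fourier transform of $S''(a)=\frac12b^2(a^2+b^2)^{-3/2}$ is $b|\xi|K_1(b|\xi|)$, where $K_1$ is the modified Bessel function. For $x>0$,
$$xK_1(x)=\int_0^\infty e^{-\sqrt{x^2+t^2}}\,dt\ge e^{-x}.$$
Let $Q(x)=\sum_j\omega_j(ix/b)^j/j!$. The transform of $P''$ is $Q(b\xi)$ times that of $S''$. By (A.10),
$$|Q(x)|e^{-|x|}\le CN^4/b\qquad\text{on }\mathbb R.$$
Apply Theorem 2.5(b) $j$ times to the real and imaginary parts of $Q$, and evaluate at zero. This gives
$$|\omega_j|\le CN^4b^{-1}(C_0\,b\log N)^j. \tag{A.11}$$
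■

**Part 3: The kink cannot be resolved**

If $C_0b\log N\ge1/8$, the theorem follows from $\varepsilon\ge b/2$. Otherwise (A.11) gives $|\omega_j|\le CN^5\,8^{-j}$ for all $j\ge1$.

The branch points of $S(\cdot,w)$ are $\pm ib$. Thus $S$ is holomorphic on $|a+1|<1$, where $|S|\le|a|+w\le3$. By Cauchy's estimate, $|S^{(j)}|/j!\le3\cdot2^j$ on $|a+1|\le1/2$. It follows that $|P|\le CN^5$ on this smaller disc.

The Taylor polynomial of $P$ at $-1$ of degree $d$ is then within $CN^52^{-d}$ of $P$ on $|a+1|\le1/4$. Theorem 2.5(c) yields
$$\varepsilon\ge c_0/d-CN^52^{-d}.$$
Take $d=\lceil C_3\log N\rceil$, with $C_3$ a large absolute constant. Then $\varepsilon\ge c_0/(2d)$. ■■

### Proof of Proposition 2.2

Assumptions 1 and 3 are immediate in all three cases, so only Assumption 2 needs proof.

**Part a: Savings**

The argument uses concavity of consumption, as in Carroll and Kimball (1996). Choose $\rho\in((\beta R)^{1/\gamma},1)$ and put
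$$\kappa=1-\rho/R,\qquad \bar x=\max Z/(1-\rho),\qquad \bar a=(1-\kappa)\bar x,\qquad K=[0,\bar a].$$
Then $R\bar a+\max Z=\bar x$. Let $\mathcal C$ be the set of functions $\chi$ on $[0,\bar x]\times Z$ that are concave in the first argument, vanish at $0$ and have slopes in $[\kappa,1]$. This set is compact and convex.

For $\chi\in\mathcal C$ and $0<a\le\bar a$, define
$$A(a,z)=\beta R\,E\big[\chi(Ra+(z')^\sigma,z')^{-\gamma}\mid z\big],\qquad h(a,z)=\big(A(a,z)+\mu/a\big)^{-1/\gamma},$$
with $h(0,z)=0$. The function $h$ is increasing and concave in $a$. Indeed, it is a multiple of a power mean with exponent $-\gamma$ of increasing concave functions, one of which is $a^{1/\gamma}$.

By Jensen's inequality, the left derivative of $h$ at $\bar a$ is at least
$$R\kappa(\beta R)^{-1/\gamma}\left(\frac{A}{A+\mu/\bar a}\right)^{1+1/\gamma}.$$
Since $A\ge\beta R\bar x^{-\gamma}$, this is at least $R\kappa/\rho=\kappa/(1-\kappa)$ when $\bar\mu$ is small. By concavity, the same bound holds for all slopes of $h$.

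The inverse $a(x,z)$ of $a\mapsto a+h(a,z)$ is therefore defined on $[0,\bar x]$. It is convex, with slopes in $[0,1-\kappa]$. So $\chi\mapsto x-a(x,z)$ maps $\mathcal C$ continuously into itself, and Schauder's theorem gives a fixed point.

For this fixed point, $g_\sigma=a(Rk+z^\sigma,z)>0$ and $p_\sigma=R\chi(Rk+z^\sigma,z)^{-\gamma}$ satisfy (3). The policy is $\rho$-Lipschitz. Consumption is at least $\kappa\min Z$, which provides the compact set $X$ and the bounds on $p_\sigma$. ■

**Part b: Investment**

Let $K=[i_-/\delta,i_+/\delta]$, and let $\delta B$ bound $|\Pi_k|$ and $|\Pi_{kk}|$, with $B\ge1$. Consider the functions $p$ that are nonincreasing and $B$-Lipschitz in $k$, with $|p|\le B$. For each of them, the equation
$$\phi'(i)-\frac\mu{i-i_-}+\frac\mu{i_+-i}=\beta E\big[p((1-\delta)k+i,z')\mid z\big]$$
has a unique interior solution, because its left side increases from $-\infty$ to $\infty$ and its right side does not increase. As $k$ rises, $i$ does not rise and $k'=(1-\delta)k+i$ does not fall. Thus $k'\in K$ has slopes in $[0,1-\delta]$.

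The updated function $\Pi_k(k,z^\sigma)+\beta(1-\delta)E[p(k',z')\mid z]$ belongs to the same compact convex class and depends continuously on $p$. A Schauder fixed point satisfies Assumption 2 with $\rho=1-\delta$. ■

**Part c: Many states**

The barrier objective is upper semicontinuous on the compact product space of plans, and it is finite at a constant interior plan. So a maximizer exists, is interior at every node, and satisfies (2). The Euler equation bounds the difference between the multipliers of two opposite faces of the box. One of these two multipliers is always bounded, because one slack is at least half the side. Hence both are bounded. By Lemma 2.1 the maximizer is unique, also on each subtree, and so it is generated by a policy.

Subtract the Euler equations of two solutions. Their difference solves a linear equation whose coefficients are averaged Hessians of $u$, plus a negative diagonal term from the barrier. This equation is strictly diagonally dominant, uniformly in $\sigma$.

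Let $m_t$ be the supremum of $|k_s-\tilde k_s|$ over $s\ge t$ and all histories. Diagonal dominance gives $m_{t+1}\le\rho m_t$ for a fixed $\rho<1$. Therefore $m_0=|k_0-\tilde k_0|$ and $m_t\le\rho^tm_0$. Finally, $p_\sigma=u_1(k,g_\sigma(k,z),z^\sigma)$ is uniformly bounded and Lipschitz. ■■
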